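# Sample Complexity of Arbitrary Lipschitz Stochastic Programs: ERM Is Optimal up to an Additive $d/\epsilon$

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the sample complexity of an arbitrary fixed stochastic optimization problem, up to an absolute constant factor and an additive term of order $1/\epsilon$. The feasible set is any compact subset of a $d$-dimensional ball of radius $R$, with or without integer variables, and the loss is any $1$-Lipschitz function. Put $\Lambda=R(d+\log(1/\delta))/\epsilon$.

1. Suppose some algorithm finds an $\epsilon$-optimal feasible point with probability $1-\delta$ from $m$ samples, for every distribution. Then empirical risk minimization (ERM) does so from $O(m+\Lambda)$ samples. The additive term cannot be improved.
2. Up to $\Lambda$, both sample complexities are given by a formula in the Gaussian width and the variance of the loss on the set of $\epsilon$-optimal solutions. The same formula on the whole feasible set gives the sample complexity of uniform convergence.
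3. In expectation, the optimality of ERM holds near each distribution separately. For strongly convex, smooth losses with sub-Gaussian increments, it holds on every closed feasible set with no additive term.

## 1 Introduction

A stochastic program consists of a feasible set $X$ and a loss $f:X\times\mathcal Z\to\mathbb R$. Given independent samples $S=(z_1,\dots,z_m)$ from an unknown distribution $D$, one must approximately solve

$$\min_{x\in X}F_D(x),\qquad F_D(x):=\mathbb E_{z\sim D}f(x;z).\tag{1}$$

The standard method is ERM, also called sample average approximation, which minimizes $F_S:=\frac1m\sum_i f(\cdot\,;z_i)$. Its standard analysis is uniform convergence (UC) of $F_S$ to $F_D$. Each problem thus has three sample complexities: that of the best algorithm, that of ERM, and that of UC.

Cheng, Zheng, Molinaro and Basu [7] asked how integer variables affect these numbers, and computed them for four classes of nonconvex and integer problems. In all four, ERM matches the best algorithm. They contrast this with convex optimization over a Euclidean ball, where ERM can need about $Rd/\epsilon$ more samples than stochastic gradient descent [9, 5]. Their lower bounds come from specially designed losses. They do not say how hard a given problem is, or whether some algorithm can exploit its structure better than ERM does.

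These examples suggest that $Rd/\epsilon$ is the most ERM can ever lose. We prove this for every Lipschitz loss on every compact feasible set, and give a formula for each of the three sample complexities.

**Table 1: Summary of results.**

| Problem | Any algorithm | ERM | UC |
|---|---|---|---|
| Any $X$, any fixed $1$-Lipschitz $f$ | $\Gamma_\epsilon$ | $\Gamma_\epsilon$ | $\Gamma_\infty$ |
| Any $X$, losses closed under negation | $\Gamma_\infty$ | $\Gamma_\infty$ | $\Gamma_\infty$ |

*Here $\Gamma_u=(W(u)^2+V(u)\log(1/\delta))/\epsilon^2$. The quantities $W(u)$ and $V(u)$ are the largest Gaussian width and the largest variance of a loss difference on a set of $u$-optimal solutions (Section 2). Each entry is both an upper and a lower bound, up to an absolute constant factor and an additive $O(\Lambda)$.*

### 1.1 Our contributions and relation to prior work

**Optimality of ERM for every problem.** Our main result, Theorem 3.1, implies that

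$$m^\star(\epsilon,\delta)\le m^{\rm ERM}(\epsilon,\delta)\le C\left(m^\star(\epsilon,\delta)+\frac{R\,(d+\log(1/\delta))}{\epsilon}\right).\tag{2}$$

Here $m^\star$ is the sample complexity of the best algorithm designed for the particular pair $(X,f)$, and $C$ is an absolute constant. When $X$ is finite, $d$ can be replaced by $\log|X|$ and any bounded loss is allowed. Thus a distribution-free guarantee for any algorithm transfers to ERM, and a lower bound for ERM that exceeds a constant multiple of $\Lambda$ transfers to all algorithms. Theorem 3.2 shows that the additive term is tight.

**Uniform convergence and integer variables.** Optimization is governed by the width of the near-optimal solutions, and UC by the width of all solutions (Theorem 4.1). As $\epsilon\to0$, the coefficient of $1/\epsilon^2$ in $m^\star$ is determined by exact ties between optimal solutions (Corollary 4.3). This gives a problem-by-problem answer to the question of [7]: to leading order, integrality changes the sample complexity through the ties that it creates or removes.

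**Optimality at a single distribution.** Theorem 5.1 bounds the risk of ERM at $D$ by the average risk of any algorithm on small random perturbations of $D$. It assumes no convexity, smoothness or uniqueness of the optimum. Theorem 5.2 does the same in the strongly convex model of [7], where the feasible set may be unbounded.

**Related work.** For convex losses, Shalev-Shwartz, Shamir, Srebro and Sridharan [19] separated ERM from the best algorithm. Feldman [9] proved an $\Omega(d/\epsilon)$ lower bound for ERM; see also [4]. Carmon, Livni and Yehudayoff [5] showed that $O((d/\epsilon)\log(1/\epsilon))$ samples, plus the number needed for linear losses, suffice. Their theorem is the closest precedent for (2), and its proof depends on convexity of both the loss and the feasible set.

Upper bounds for ERM in terms of near-optimal sets are classical [13]. For squared loss, multiple minimizers are known to obstruct fast rates [16], and Lecué and Mendelson [14] bound the risk of ERM from below by a Gaussian process indexed by the minimizers. They also prove optimality results for ERM in sub-Gaussian regression [15]. Local minimax theory has been developed for smooth convex problems [8, 12] and for linear objectives [22]. We know of no earlier lower bound that holds for all algorithms and matches ERM for an arbitrary Lipschitz loss and feasible set.

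Several of our tools are borrowed. Resampling from an empirical distribution appears in [19]. Liang, Rakhlin and Sridharan [17] bound the minimax regret for squared loss from below by a difference of two penalized complexities, and the proof of Theorem 5.1 follows that pattern. Our Gaussian comparison combines interpolation of a smoothed maximum [6], stability of the log-sum-exp Hessian [1], nested log-sum-exp functions [10], and Poisson-to-Gaussian interpolation [11]. Related comparisons are in [20, 21].

## 2 Preliminaries

Let $(X,\rho)$ be a compact metric space of diameter at most $2R$. Let $h\ge1$ be such that

$$X\text{ is covered by at most }(3/\eta)^h\text{ balls of radius }\eta R,\qquad\text{for all }0<\eta<1.\tag{3}$$

The loss $f(x;z)$ is measurable in $z$ and $1$-Lipschitz in $x$. The main examples are these.

- For a compact subset of a ball of radius $R$ in any norm on $\mathbb R^d$, one can take $h=d$.
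- For the integer points of a Euclidean ball of radius $R\ge 1$, one can take $h=O(s\log(ed/s))$ with $s=\min\{d,\lfloor R^2\rfloor\}$ [7, Appendix D].
- For finite $X$ and any loss with values in $[0,2R]$, take $\rho(x,y)=2R$ for $x\ne y$ and $h=\max\{1,\log|X|\}$.

We subtract $f(x_0;z)$ for a fixed $x_0\in X$. This changes no excess loss and gives $|f|\le2R$. Write

$$\Delta_D(x):=F_D(x)-\min_XF_D,\qquad X_D(u):=\{x\in X:\Delta_D(x)\le u\},$$

and let $x^\star$ be a minimizer of $F_D$. An algorithm is a measurable, possibly randomized, map $A_m:\mathcal Z^m\to X$. It may depend on $X$, $f$, $\epsilon$ and $\delta$.

Let $m^\star(\epsilon,\delta)$ be the least $m\ge1$ for which some algorithm satisfies $\mathbb P[\Delta_D(A_m(S))\le\epsilon]\ge1-\delta$ for every distribution $D$ on $\mathcal Z$. Define $m^{\rm ERM}(\epsilon,\delta)$ in the same way for a measurable selection $\hat x_S\in\arg\min_X F_S$. Our results hold for every selection. Let $m^{\rm UC}(\epsilon,\delta)$ be the least $m$ with $\mathbb P[\sup_X|F_S-F_D|\le\epsilon]\ge1-\delta$ for every $D$. Because of the subtraction above, this is the anchored notion of [7]. Assumptions on individual losses, such as convexity, are expressed by the choice of $\mathcal Z$ and $f$.

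Let $G_D$ be the centered Gaussian process on $X$ with the same covariance as $f(\cdot\,;z)$ under $D$. For $0\le u\le\infty$, define

$$W(u):=\sup_D\ \mathbb E\sup_{x\in X_D(u)}G_D(x),\qquad V(u):=\sup_D\ \sup_{x,y\in X_D(u)}\operatorname{Var}_D\big(f(x;z)-f(y;z)\big).$$

Finally, put

$$\Gamma_u:=\frac{W(u)^2+V(u)\log(1/\delta)}{\epsilon^2},\qquad \Lambda:=\frac{R\,(h+\log(1/\delta))}{\epsilon}.$$

The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

## 3 Lipschitz Stochastic Optimization over an Arbitrary Feasible Set

**Theorem 3.1.** *There is an absolute constant $C$ such that, for every problem $(X,f)$ as in Section 2, every $0<\epsilon\le R$ and every $0<\delta\le1/4$,*

$$m^{\rm ERM}(\epsilon,\delta)\le C(\Gamma_\epsilon+\Lambda).$$

*Moreover, for the same problem,*

$$m^\star(\epsilon,\delta)\ge \Gamma_\epsilon/C-\Lambda .$$

*Consequently $m^{\rm ERM}(\epsilon,\delta)=O(m^\star(\epsilon,\delta)+\Lambda)$. The upper bound holds at every larger sample size, and simultaneously for all $\epsilon/2$-approximate minimizers of $F_S$.*

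The proof is in Appendix B. It has three parts.

The first part compares the empirical process with $G_D$ in both directions, allowing an arbitrary continuous penalty (Lemma A.2). We construct a smooth approximation of the maximum whose Hessian changes by at most a factor of two when one sample is added. Third-order errors are then absorbed into a constant-factor change of the noise level. The remaining error is $O(Rh/m)$, which accounts for the term $Rh/\epsilon$.

The second part shows that $W(\epsilon)$ and $V(\epsilon)$ control all larger sublevel sets (Lemmas B.1 and B.2). For a single distribution this is false. It becomes true after taking the supremum over $D$, because we can move along a path of distributions in steps so short that only near-optimal points matter.

The third part is the lower bound. We draw $M$ points from $D$, with $M$ much larger than $m$, and make their empirical distribution the unknown population. The draw lowers the optimal value by about $W(\epsilon)/\sqrt M$. An algorithm sees at most $m$ of the points, and so captures little of this decrease.

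The additive term is necessary. The next construction puts the rare-event mechanism of [9] on tent functions like those of [7].

**Theorem 3.2.** *Suppose $X$ contains $J+1\ge2$ points at pairwise distance at least $r$. For every $0<\epsilon\le r/12$ there is a $1$-Lipschitz loss for which one fixed point is $\epsilon$-optimal under every distribution, and yet, for every $0<\delta\le1/4$,*

$$m^{\rm ERM}(\epsilon,\delta)\ge\frac{r}{12\epsilon}\log\frac{J}{2\delta}.$$

Norm balls and integer boxes (in $\ell_\infty$) contain such sets with $r\ge R/2$ and $\log(J+1)\ge ch$. So do integer Euclidean balls [7, Appendix D]. On each of them there is therefore a problem with $m^\star=1$ and $m^{\rm ERM}=\Theta(\Lambda)$.

**Remark 3.3 (The convex case).** For convex losses on a Euclidean ball, stochastic gradient descent gives $m^\star=O(R^2\log(1/\delta)/\epsilon^2)$ [18]. Theorem 3.1 then gives $m^{\rm ERM}=O(Rd/\epsilon+R^2\log(1/\delta)/\epsilon^2)$. This is the Euclidean bound of [5] without its factor $\log(1/\epsilon)$.

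**Remark 3.4 (Scope).** Theorem 3.1 determines $m^\star$ up to a constant factor whenever $\Gamma_\epsilon$ is a large enough multiple of $\Lambda$. Otherwise it says only that both complexities are $O(\Lambda)$. The lower bound concerns algorithms that return a feasible point and succeed for all distributions on $\mathcal Z$. We have not optimized constants.

## 4 Uniform Convergence and the Effect of Integer Variables

The proofs for this section are in Appendix C.

**Theorem 4.1.** *There is an absolute constant $C$ such that, for every problem as in Section 2, every $0<\epsilon\le R/2$ and every $0<\delta\le1/8$,*

$$\Gamma_\infty/C-\Lambda\le m^{\rm UC}(\epsilon,\delta)\le C(\Gamma_\infty+\Lambda).$$

Thus, above the scale $\Lambda$, ERM improves on UC by the factor $\Gamma_\infty/\Gamma_\epsilon$. A simple symmetry rules out any improvement.

**Corollary 4.2.** *Suppose there is a measurable map $z\mapsto\bar z$ with $f(\cdot\,;\bar z)=-f(\cdot\,;z)$. Then $\Gamma_\epsilon=\Gamma_\infty$. Hence, in the range of Theorem 4.1, all three sample complexities agree up to a constant factor and an additive $O(\Lambda)$.*

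The family of all $1$-Lipschitz losses has this symmetry. This explains why the three complexities coincide for the Lipschitz classes of [7], and extends that coincidence, up to $\Lambda$, to every feasible set.

We next identify the leading term for small $\epsilon$.

**Corollary 4.3.** *Suppose that $\mathcal Z$ is a compact metric space and $f$ is jointly continuous. Fix $0<\delta\le1/4$ and put $T_0:=W(0)^2+V(0)\log(1/\delta)$. Then*

$$cT_0\le\liminf_{\epsilon\to0}\epsilon^2m^\star(\epsilon,\delta)\le\limsup_{\epsilon\to0}\epsilon^2m^{\rm ERM}(\epsilon,\delta)\le CT_0 .$$

*In particular, $m^\star=\Theta(1/\epsilon^2)$ if some distribution has two optimal solutions whose loss difference has positive variance. Otherwise $m^{\rm ERM}=o(1/\epsilon^2)$.*

For example, let $X=K\cap(\mathbb Z^n\times\mathbb R^{d-n})$ with $K$ compact and convex, and let the losses be strictly convex on $K$. Two distinct optimal solutions cannot have integer parts that agree modulo $2$, since their midpoint would be feasible and better. Hence $|X_D(0)|\le2^n$ and $W(0)^2\le2nV(0)\log2$. For $n=0$ there are no ties, and the $1/\epsilon^2$ term vanishes. For $n\ge1$ it is present exactly when $V(0)>0$. The two-variable construction behind [7, Theorem 5.5] is built around such a tie.

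## 5 Optimality of ERM at a Single Distribution

No lower bound can hold at one known distribution, since an algorithm could simply output its minimizer. We therefore compare ERM at $D$ with algorithms that know $D$ but must solve a small random perturbation of it. The proofs are in Appendix D.

**Theorem 5.1.** *Consider any problem as in Section 2, any distribution $D$ and any $m\ge1$. Let $P$ be the empirical distribution of $256m$ independent samples from $D$. For every algorithm $A_m$, which may depend on $D$, and every $n\ge2^{18}m$,*

$$\mathbb E_{S\sim D^n}\,\Delta_D(\hat x_S)\le\mathbb E_P\,\mathbb E_{S\sim P^m}\,\Delta_P(A_m(S))+\frac{2Rh}{m}.$$

We turn to the model of [7, Section 5]. Now $X\subseteq\mathbb R^d$ is nonempty and closed, and the losses are $\mu$-strongly convex and $L$-smooth on $\mathbb R^d$. A distribution $D$ over such losses is *admissible* if $F_D$ is finite and, for all $x,y\in X$ and $t\in\mathbb R$,

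$$\mathbb E\exp\big(t[f(x;z)-f(y;z)-F_D(x)+F_D(y)]\big)\le\exp\big(t^2\sigma^2\|x-y\|_2^2/2\big).$$

For $\theta\in\mathbb R^d$, let $D_\theta$ be the law of the loss $F_D-\langle z,\cdot\rangle$ with $z\sim N(\theta,\sigma^2I)$. It is admissible with the same parameters.

**Theorem 5.2.** *There is an absolute constant $C$ such that, for every such $X$, every admissible $D$, every algorithm $A_m$ and every $n\ge Cm$,*

$$\mathbb E_{S\sim D^n}\,\Delta_D(\hat x_S)\le\mathbb E_{\theta\sim N(0,\sigma^2I/m)}\,\mathbb E_{S\sim D_\theta^m}\,\Delta_{D_\theta}(A_m(S)).$$

Taking suprema over $D$ shows that ERM with $Cm$ samples has worst-case expected excess loss no larger than that of any algorithm with $m$ samples. Optimality of ERM in this model was proved in [7] for integer boxes and $\mathbb Z^d$, with high probability. Theorem 5.2 holds in expectation and covers every closed set, including mixed-integer sets with arbitrary constraints.

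## Appendix A. Probabilistic tools

For independent $z_i\sim D$, write

$$\xi_i:=F_D-f(\cdot\,;z_i),\qquad U_m:=\frac1m\sum_{i\le m}\xi_i=F_D-F_S,\qquad g_D(s):=\mathbb E\sup_X\,(sG_D-\Delta_D).$$

Each $\xi_i$ is centered, $2$-Lipschitz and bounded by $4R$, and it has the covariance of $G_D$. The function $g_D$ is convex and nonnegative, with $g_D(0)=0$. Hence it is nondecreasing on $[0,\infty)$, and $g_D(ts)\le tg_D(s)$ for $0\le t\le1$.

We use four standard facts.

**(F1) Dudley's bound** [20]. Since $\mathbb E(G_D(x)-G_D(y))^2\le\rho(x,y)^2$ and (3) holds, $G_D$ has a continuous version and $W(\infty)\le CR\sqrt h$. Also $\mathbb E\sup_{\rho(x,y)\le r}(G_D(x)-G_D(y))\to0$ as $r\to0$, uniformly in $D$.

**(F2) Gaussian concentration** [2, Theorem 5.8]. If $Y$ is the supremum of a continuous centered Gaussian process on a compact set, with variances at most $v$, then $\mathbb P[Y\ge\mathbb EY+t]\le e^{-t^2/(2v)}$.

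**(F3) Concentration of empirical suprema** [3], [2, Theorems 11.10 and 12.5]. Let $Y=\sup_\varphi\frac1m\sum_i\varphi(z_i)$, over a countable class of centered functions with $|\varphi|\le4R$ and variances at most $v$. Then

$$\operatorname{Var}Y\le\frac{v+8R\,\mathbb EY}{m},\qquad \mathbb P\Big[Y>2\,\mathbb EY+\sqrt{\tfrac{2vt}{m}}+\tfrac{6Rt}{m}\Big]\le e^{-t}.$$

All our suprema reduce to countable ones by continuity.

**(F4) Covariance comparison.** If centered Gaussian processes satisfy $\operatorname{Cov}G\preceq\operatorname{Cov}G'$, then $\mathbb E\sup(a+G)\le\mathbb E\sup(a+G')$ for every deterministic $a$. Indeed, on a finite set $G'$ is distributed as $G$ plus an independent centered vector, and Jensen's inequality applies. If $D'\ge D/2$ as measures, then $\operatorname{Var}_D\varphi\le2\operatorname{Var}_{D'}\varphi$ for bounded $\varphi$, because a variance is the minimum over $b$ of $\mathbb E(\varphi-b)^2$. In that case the comparison applies with $G=G_D$ and $G'=\sqrt2\,G_{D'}$.

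**Lemma A.1 (A smooth maximum with a stable Hessian).** *For every nonempty finite $T\subseteq X$ there is a smooth convex $\Phi:\mathbb R^T\to\mathbb R$, with bounded first and second derivatives, such that for all $v\in\mathbb R^T$ and all $2$-Lipschitz $\zeta:T\to\mathbb R$,*

$$\max v\le\Phi(v)\le\max v+124Rh,\qquad \tfrac12\nabla^2\Phi(v)\preceq\nabla^2\Phi(v+\zeta)\preceq2\nabla^2\Phi(v).$$

*Proof.* By (3) there are nested partitions $\mathcal P_0=\{T\},\mathcal P_1,\dots,\mathcal P_K$ with these properties. The cells of $\mathcal P_k$ have diameter at most $r_k:=2R\,4^{-k}$. Each has at most $(3\cdot4^{k+1})^h$ children in $\mathcal P_{k+1}$. The cells of $\mathcal P_K$ are singletons.

Put $\beta_k:=2^k/(16R)$. At level $K$ set $\Phi_{\{x\}}(v):=v(x)$. For $Q\in\mathcal P_k$ with $k<K$, set

$$\Phi_Q(v):=\frac1{\beta_k}\log\sum_{Q'\text{ child of }Q}\exp\big(\beta_k\Phi_{Q'}(v)\big).$$

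Let $\Phi$ be the function at the root. Then

$$0\le\Phi(v)-\max v\le\sum_{k\ge0}16R\,2^{-k}\,h\log(3\cdot4^{k+1})\le124Rh .$$

The transition probabilities $p_v(Q'\mid Q):=\exp(\beta_k(\Phi_{Q'}(v)-\Phi_Q(v)))$ define a probability measure $\pi_v$ on $T$. For $y\in\mathbb R^T$, induction and the chain rule give $\nabla\Phi_Q[y]=\mathbb E_{\pi_v}[y\mid Q]$ and

$$\nabla^2\Phi_Q[y,y]=\sum_{Q'}p_v(Q'\mid Q)\,\nabla^2\Phi_{Q'}[y,y]+\beta_k\operatorname{Var}_{Q'\sim p_v(\cdot\mid Q)}\big(\mathbb E_{\pi_v}[y\mid Q']\big).$$

Let $e_k$ be the minimum of $\mathbb E_{\pi_v}(y-b)^2$ over functions $b$ that are constant on the cells of $\mathcal P_k$. Then $e_K=0$. Unrolling the recursion and summing by parts, with $\beta_{-1}:=0$, gives

$$\nabla^2\Phi(v)[y,y]=\sum_{k<K}\beta_k(e_k-e_{k+1})=\sum_{k<K}(\beta_k-\beta_{k-1})\,e_k.\tag{4}$$

The coefficients in the last sum are positive. These formulas prove convexity and boundedness of the derivatives.

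Each $\Phi_Q$ is monotone, commutes with adding constants, and depends only on the coordinates in $Q$. So when $v$ is replaced by $v+\zeta$, both $\Phi_Q$ and $\Phi_{Q'}$ change by amounts in $[\min_Q\zeta,\max_Q\zeta]$. Hence $\log p_v(Q'\mid Q)$ changes by at most $2\beta_kr_k=2^{-k}/4$. These bounds sum to at most $1/2<\log2$, so $\pi_v/2\le\pi_{v+\zeta}\le2\pi_v$. Each $e_k$ therefore changes by at most a factor of two, and (4) completes the proof. ∎

**Lemma A.2 (Two-sided Gaussian comparison).** *Let $T\subseteq X$ be nonempty and closed, and let $a:T\to\mathbb R$ be continuous with $\max a=0$. With $C_0:=250$, for all $D$, $m\ge1$ and $t>0$,*

$$\mathbb E\sup_T\Big(a+\frac{t\,G_D}{2\sqrt m}\Big)-\frac{C_0tRh}{m}\ \le\ \mathbb E\sup_T\,(a+tU_m)\ \le\ \mathbb E\sup_T\Big(a+\frac{4t\,G_D}{\sqrt m}\Big)+\frac{C_0tRh}{m}.$$

*Proof.* By monotone convergence along finite subsets that contain a maximizer of $a$, we may assume $T$ is finite. By rescaling $a$, we may assume $t=m$. Put

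$$b(k):=\mathbb E\max\Big(a+\sum_{i\le k}\xi_i\Big),\qquad\gamma(s):=\mathbb E\max(a+sG_D).$$

We must show that $\gamma(\sqrt m/2)-C_0Rh\le b(m)\le\gamma(4\sqrt m)+C_0Rh$.

Let $\Phi$ be as in Lemma A.1, let $\xi$ be an independent copy of $\xi_1$, and put $q(v):=\operatorname{tr}(\nabla^2\Phi(v)\operatorname{Cov}\xi)$. Since $\xi$ is centered and $2$-Lipschitz, Taylor's formula and Lemma A.1 give

$$\mathbb E\,\Phi(v+\xi)-\Phi(v)=\int_0^1(1-s)\,\mathbb E\,\nabla^2\Phi(v+s\xi)[\xi,\xi]\,ds\ \in\ \big[q(v)/4,\ q(v)\big].\tag{5}$$

Let $\Pi_s$ be a unit-rate Poisson process, with $\Pi$, $G_D$ and the $\xi_i$ independent. For $\alpha,\tau>0$ and $0\le s\le\tau$, set

$$v_s:=a+\sum_{i\le\Pi_s}\xi_i+\sqrt{\alpha(\tau-s)}\,G_D .$$

The function $s\mapsto\mathbb E\,\Phi(v_s)$ is continuous on $[0,\tau]$. Differentiating the Poisson probabilities and using Gaussian integration by parts gives, for $0<s<\tau$,

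$$\frac{d}{ds}\,\mathbb E\,\Phi(v_s)=\mathbb E\big[\Phi(v_s+\xi)-\Phi(v_s)\big]-\frac\alpha2\,\mathbb E\,q(v_s).$$

By (5), this is nonpositive for $\alpha=2$ and nonnegative for $\alpha=1/2$. Comparing the endpoints and replacing $\Phi$ by the maximum, we get

$$\gamma(\sqrt{\tau/2})-124Rh\le\mathbb E\,b(\Pi_\tau)\le\gamma(\sqrt{2\tau})+124Rh.\tag{6}$$

It remains to remove the Poisson sample size. We have $b(0)=0$ and $0\le b(k+1)-b(k)\le4R$, the first inequality by Jensen.

Take $\tau=2m$. Chebyshev's inequality gives $\mathbb P[\Pi_\tau<m]\le2m/(m+1)^2\le1/2$. Hence

$$b(m)\le2\,\mathbb E\,b(\Pi_\tau)\le2\gamma(2\sqrt m)+248Rh\le\gamma(4\sqrt m)+248Rh,$$

because $\gamma$ is convex and $\gamma(0)=0$.

Now take $\tau=m/2$. The inequality $(y-m)_+\le(y-m/2)^2/(2m)$ gives $\mathbb E(\Pi_\tau-m)_+\le1/4$. Hence $\mathbb E\,b(\Pi_\tau)\le b(m)+R$, and (6) yields $b(m)\ge\gamma(\sqrt m/2)-125Rh$. ∎

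**Lemma A.3 (Resampling).** *Let $P$ be the empirical distribution of independent $z_1,\dots,z_M\sim D$. Let $\hat x$ be the output of an algorithm on $m\le M$ independent draws from $P$. The pair $(P,\hat x)$ can be realized so that $\hat x$ is independent of $z_{m+1},\dots,z_M$. Then*

$$F_P=F_D-U_M,\qquad U_M=\frac mMU_m+U',\qquad U':=\frac1M\sum_{m<i\le M}\xi_i,$$

*where $U'$ is independent of $\hat x$.*

*Proof.* Draw the $m$ indices in $\{1,\dots,M\}$ first. Relabel by a permutation, depending only on these indices, that moves them into $\{1,\dots,m\}$. This leaves $P$ unchanged, and the relabeled points are still independent with law $D$ and independent of the indices. ∎

## Appendix B. Proofs for Lipschitz stochastic optimization

Fix $0<\epsilon\le R$ and put

$$N:=\frac{W(\epsilon)^2}{\epsilon^2}+\frac{Rh}{\epsilon}\ge1,\qquad B:=\frac{72\,V(\epsilon)}{\epsilon}+32R,\qquad u_j:=2^j\epsilon .$$

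If two centered, jointly Gaussian variables have a difference of variance $v$, their maximum has mean $\sqrt{v/(2\pi)}$. Therefore $V(\epsilon)\le2\pi W(\epsilon)^2$ and $B\le C\epsilon N$.

We will twice use the following **tilt** of $D$ along a pair $x,y\in X$. Let

$$\varphi(z):=f(x;z)-f(y;z)-F_D(x)+F_D(y),\qquad\sigma^2:=\mathbb E_D\varphi^2,\qquad\ell(x'):=\mathbb E_D[\varphi(z)f(x';z)].$$

Then $|\varphi|\le4R$. For $|t|\le1/(8R)$, the measure $D_t:=(1+t\varphi)D$ is a probability distribution, and

$$D_t\ge D/2,\qquad F_{D_t}=F_D+t\ell,\qquad\ell(x)-\ell(y)=\sigma^2.\tag{7}$$

### B.1 From near-optimal solutions to all solutions

**Lemma B.1.** *For every $u\ge\epsilon$, we have $V(u)\le Bu$.*

*Proof.* Fix $D$ and $x,y\in X_D(u)$, and tilt along this pair. We may assume $\sigma^2>32Ru$, so that $t_0:=4u/\sigma^2<1/(8R)$. For $|t|\le t_0$, let $x_t$ minimize $F_{D_t}$. Comparing $x_{t_0}$ with $y$ gives $\ell(x_{t_0})\le\ell(y)+u/t_0$. Comparing $x_{-t_0}$ with $x$ gives $\ell(x_{-t_0})\ge\ell(x)-u/t_0$. Thus

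$$\ell(x_{-t_0})-\ell(x_{t_0})\ge\sigma^2/2.\tag{8}$$

By the Cauchy–Schwarz inequality, (7) and (F4),

$$|\ell(x')-\ell(x'')|\le\kappa:=\sigma\sqrt{2V(\epsilon)}\qquad\text{for all }x',x''\in X_{D_t}(\epsilon).\tag{9}$$

Suppose $-t_0\le t<t'\le t_0$ and $(t'-t)\kappa\le\epsilon$. We claim that $x_t\in X_{D_{t'}}(\epsilon)$. Otherwise, by continuity, $\Delta_{D_s}(x_t)=\epsilon$ for some $s\in(t,t')$. The optimality of $x_t$ for $D_t$, and (9) applied to $D_s$, then give the contradiction

$$\epsilon=F_{D_s}(x_t)-F_{D_s}(x_s)\le(s-t)\big(\ell(x_t)-\ell(x_s)\big)\le(s-t)\kappa<\epsilon .$$

The claim and (9) imply $\ell(x_t)-\ell(x_{t'})\le\kappa$.

Divide $[-t_0,t_0]$ into at most $1+2t_0\kappa/\epsilon$ such intervals. By (8),

$$\frac{\sigma^2}2\le\kappa+\frac{2t_0\kappa^2}{\epsilon}\le\frac{\sigma^2}4+2V(\epsilon)+\frac{16\,u\,V(\epsilon)}{\epsilon}.$$

Since $u\ge\epsilon$, this gives $\sigma^2\le72\,uV(\epsilon)/\epsilon$. ∎

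**Lemma B.2.** *There are absolute constants $c_1,C_1>0$ such that $W(u)\le C_1u\sqrt N$ for all $u\ge\epsilon$, and $g_D(s)\le C_1\epsilon s\sqrt N$ for all $D$ and all $0\le s\le c_1/\sqrt N$.*

*Proof.* Let $\lambda:=\max\{\sqrt N,\ \sup_{u\ge\epsilon}W(u)/u\}$, which is finite by (F1). We first show that

$$g_D(s)\le C\epsilon s\sqrt N\qquad\text{for all }D\text{ and all }0<s\le1/(4\lambda).\tag{10}$$

Put $Y_j:=\sup_{X_D(u_j)}(G_D-G_D(x^\star))\ge0$. Splitting $X$ according to the value of $\Delta_D$ gives

$$g_D(s)\le s\,\mathbb EY_0+\sum_{j\ge1}\mathbb E\,(sY_j-u_j/2)_+ .$$

The first term is at most $sW(\epsilon)\le\epsilon s\sqrt N$. For the others, $s\,\mathbb EY_j\le s\lambda u_j\le u_j/4$. By (F2), Lemma B.1 and $e^{-y}\le y^{-2}$,

$$\mathbb E\,(sY_j-u_j/2)_+\le\int_{u_j/4}^\infty\exp\Big(-\frac{t^2}{2s^2Bu_j}\Big)dt\le\frac{86\,s^4B^2}{u_j}.$$

The sum over $j\ge1$ is at most $86s^4B^2/\epsilon\le C\epsilon(s\sqrt N)^4$. Since $s\sqrt N\le1$, this proves (10).

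It remains to show that $\lambda\le K\sqrt N$ for an absolute constant $K$. Suppose not. Put $k:=2^{16}$ and assume $K^2\ge512k$. Then there is an integer $n\ge1$ such that $M:=kn$ lies in $[\lambda^2/512,\lambda^2/256]$. By the definition of $\lambda$, there are $D$ and $u\ge\epsilon$ with $\mathbb E\sup_{X_D(u)}G_D\ge\lambda u/2$.

Draw $k$ independent blocks of $n$ samples from $D$, with empirical distributions $P_1,\dots,P_k$. For $0\le j\le k$, define

$$Q_j:=\Big(1-\frac j{2k}\Big)D+\frac1{2k}\sum_{i\le j}P_i\ \ge\ \frac D2 .$$

We estimate the expected decrease of the optimal value from $Q_0=D$ to $Q_k$ in two ways.

First, $F_{Q_k}=F_D-U_M/2$ and $1/(4\sqrt M)\ge4/\lambda$. Also $g_D(4/\lambda)\ge(4/\lambda)(\lambda u/2)-u=u\ge\epsilon$. By Lemma A.2,

$$\mathbb E\big[\min F_{Q_0}-\min F_{Q_k}\big]=\mathbb E\sup_X\,(U_M/2-\Delta_D)\ge\epsilon-\frac{C_0Rh}{2M}.$$

Second, $F_{Q_{j-1}}-F_{Q_j}$ is a copy of $U_n/(2k)$ that is independent of $Q_{j-1}$. Condition on the first $j-1$ blocks, apply Lemma A.2 with $a=-\Delta_{Q_{j-1}}$, and then apply (F4). The conditional mean of $\min F_{Q_{j-1}}-\min F_{Q_j}$ is at most

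$$g_{Q_{j-1}}\Big(\frac{2\sqrt2}{\sqrt{kM}}\Big)+\frac{C_0Rh}{2M}.$$

Our choices give $2\sqrt2/\sqrt{kM}\le1/(4\lambda)$, so (10) applies. Summing over $j$ and using $Rh\le\epsilon N$, we obtain

$$\epsilon\le Ck\epsilon\Big(\frac{\sqrt N}{\lambda}+\frac N{\lambda^2}\Big)\le Ck\epsilon\Big(\frac1K+\frac1{K^2}\Big).$$

This is false for a large enough absolute constant $K$. ∎

### B.2 Proof of the upper bound in Theorem 3.1

Let $m\ge K(N+(B/\epsilon)\log(1/\delta))$ for a large absolute constant $K$. This threshold is $O(\Gamma_\epsilon+\Lambda)$. Fix $D$. For $j\ge1$, put

$$Y_j:=\sup_{X_D(u_j)}\big(U_m-U_m(x^\star)\big),\qquad t_j:=2^j\log(1/\delta)=(u_j/\epsilon)\log(1/\delta).$$

Lemma A.2 with $a=0$ and Lemma B.2 give

$$\mathbb EY_j\le\frac{4W(u_j)}{\sqrt m}+\frac{C_0Rh}m\le\frac{Cu_j}{\sqrt K}.$$

By (F3) and Lemma B.1, with probability at least $1-e^{-t_j}$,

$$Y_j\le2\,\mathbb EY_j+\sqrt{\frac{2Bu_jt_j}{m}}+\frac{6Rt_j}{m}\le\frac{Cu_j}{\sqrt K}\le\frac{u_j}4 .$$

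Since $\sum_{j\ge1}\delta^{2^j}\le\delta$, these bounds hold simultaneously with probability at least $1-\delta$.

On that event, take any $x$ with $\Delta_D(x)>\epsilon$, and choose $j\ge1$ with $u_j/2<\Delta_D(x)\le u_j$. Then

$$F_S(x)-F_S(x^\star)\ge\Delta_D(x)-Y_j>u_j/4\ge\epsilon/2 .$$

So every $\epsilon/2$-approximate minimizer of $F_S$ is $\epsilon$-optimal. ∎

### B.3 Proof of the lower bound in Theorem 3.1

Let $A_m$ be $\epsilon$-optimal with probability at least $1-\delta$ under every distribution. We bound the two terms of $\Gamma_\epsilon$ in turn.

*Confidence term.* We show that

$$V(\epsilon)\log(1/\delta)\le800\,\epsilon^2m+40R\epsilon\log(1/\delta).\tag{11}$$

Fix $D$ and $x,y\in X_D(\epsilon)$, and tilt along this pair. We may assume $\sigma^2>40R\epsilon$, so that $t:=5\epsilon/\sigma^2<1/(8R)$. By (7), every $x'\in X$ satisfies

$$\Delta_{D_t}(x')+\Delta_{D_{-t}}(x')\ge2F_D(x')-F_D(x)-F_D(y)+t\sigma^2\ge3\epsilon .$$

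Thus no point is $\epsilon$-optimal for both distributions. The event that the output is $\epsilon$-optimal for $D_t$ has probability at least $1-\delta$ under $D_t^m$, and at most $\delta$ under $D_{-t}^m$. By the data processing inequality and $\mathrm{KL}\le\chi^2$,

$$\frac14\log\frac1\delta\le(1-2\delta)\log\frac{1-\delta}\delta\le m\,\mathrm{KL}(D_t\|D_{-t})\le m\,\mathbb E_D\frac{(2t\varphi)^2}{1-t\varphi}\le\frac{200\,m\epsilon^2}{\sigma^2}.$$

This proves (11).

*Width term.* Put $n_0:=m+Rh/\epsilon$ and $\omega:=W(\epsilon)/\epsilon$. By (11), $B\le C\epsilon n_0$. We show that $\omega^2\le Kn_0$ for an absolute constant $K$.

Suppose not, where $K\ge3200$, and put $M:=\lfloor\omega^2/1600\rfloor$. Then $M\ge\omega^2/3200\ge m$ and $N\le2\omega^2\le6400M$. Moreover,

$$\frac mM+\frac{Rh}{\epsilon M}+\frac{B}{\epsilon M}\le\frac CK.\tag{12}$$

Choose $D$ with $\mathbb E\sup_{X_D(\epsilon)}G_D\ge\epsilon\omega/2$. Let $P$ and the output $\hat x$ of $A_m$ be as in Lemma A.3. We compare both the optimum of $F_P$ and the value $F_P(\hat x)$ with $F_P(x^\star)$, where $x^\star$ minimizes $F_D$.

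Put $Y:=\sup_{X_D(\epsilon)}(U_M-U_M(x^\star))$. For large $K$, Lemma A.2 and (12) give

$$\mathbb EY\ge\frac{\epsilon\omega}{4\sqrt M}-\frac{C_0Rh}M\ge10\epsilon-\frac{C\epsilon}K\ge8\epsilon .$$

By (F3) and (12), $\operatorname{Var}Y\le(B\epsilon+8R\,\mathbb EY)/M\le(C/K)(\mathbb EY)^2$. So with probability at least $1-C/K$ we have $Y\ge4\epsilon$, and hence

$$F_P(x^\star)-\min F_P\ge Y-\epsilon\ge3\epsilon.\tag{13}$$

Next write $F_P(x^\star)-F_P(\hat x)=I_1+I_2$, where

$$I_1:=\frac mM\big(U_m(\hat x)-U_m(x^\star)\big)-\frac{\Delta_D(\hat x)}2,\qquad I_2:=U'(\hat x)-U'(x^\star)-\frac{\Delta_D(\hat x)}2 .$$

The term $I_1$ is at most the supremum of the same expression over all points of $X$. This supremum is nonnegative. By Lemma A.2 with $t=2m/M$, its mean is at most $\frac12g_D(s)+C_0Rh/M$, where $s:=8\sqrt m/M$. We have

$$s\sqrt N=8\sqrt{m/M}\,\sqrt{N/M}\le C/\sqrt K .$$

For large $K$, Lemma B.2 and (12) therefore bound the mean by $C\epsilon/\sqrt K$. Markov's inequality gives $\mathbb P[I_1>\epsilon/2]\le C/\sqrt K$.

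Given $\hat x$, the variable $U'(\hat x)-U'(x^\star)$ is centered. By Lemma B.1, its conditional variance is at most $B(\Delta_D(\hat x)+\epsilon)/M$. The event $I_2>\epsilon/2$ requires it to exceed $(\Delta_D(\hat x)+\epsilon)/2$. Chebyshev's inequality gives $\mathbb P[I_2>\epsilon/2]\le4B/(\epsilon M)\le C/K$.

Together with (13), these bounds show that $\Delta_P(\hat x)\ge2\epsilon$ with probability at least $1-C/\sqrt K$. But for each realization of $P$, the algorithm fails with probability at most $1/4$. This is a contradiction when $K$ is large.

Hence $W(\epsilon)^2/\epsilon^2\le K(m+Rh/\epsilon)$. Combining this with (11) gives $\Gamma_\epsilon\le C(m+\Lambda)$. ∎

### B.4 Proof of Theorem 3.2

Let $w_0,\dots,w_J$ be the given points. For $1\le j\le J$, let $\psi_j(x):=(r/2-\rho(x,w_j))_+$. At most one $\psi_j$ is positive at any point. Put $\eta:=2\epsilon/r\le1/6$, $\mathcal Z:=\{0,1\}^J$ and

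$$f(x;z):=\sum_{j=1}^J(z_j-\eta)\,\psi_j(x).$$

The coefficients lie in $[-1,1]$. If $\psi_i(x)>0$ and $\psi_j(y)>0$ with $i\ne j$, then $\psi_i(x)+\psi_j(y)\le\rho(x,y)$ by the triangle inequality. It follows that $f$ is $1$-Lipschitz. Since $f(w_0;z)=0$ and $f\ge-\eta r/2=-\epsilon$, the point $w_0$ is $\epsilon$-optimal under every distribution.

Let the coordinates of $z$ be independent Bernoulli variables with mean $p:=3\eta\le1/2$. Then $\min F_D=0$ and $F_D(w_j)=2\epsilon$ for $j\ge1$. Suppose some coordinate is zero in all $m$ samples. Then $\min F_S=-\epsilon$, and this value is attained only at points $w_j$ with $j\ge1$, so ERM fails. This event has probability

$$1-\big(1-(1-p)^m\big)^J\ge1-\exp(-Je^{-2pm}).$$

If $m\le\frac1{2p}\log\frac J{2\delta}$, the right side is at least $1-e^{-2\delta}>\delta$. Since $1/(2p)=r/(12\epsilon)$, the theorem follows. ∎

## Appendix C. Proofs for uniform convergence and integer variables

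### C.1 Proof of Theorem 4.1

Since $U_m(x_0)=0$, we have $\sup_X|U_m|\le Y:=\sup_{x,y}(U_m(x)-U_m(y))$. Lemma A.2, applied to $f$ and to $-f$, gives $\mathbb EY\le8W(\infty)/\sqrt m+2C_0Rh/m$. Now (F3), with $v=V(\infty)$ and $t=\log(1/\delta)$, proves the upper bound.

For the lower bound, consider the $1$-Lipschitz loss $f'(x;(z,z')):=(f(x;z)-f(x;z'))/2$ on $\mathcal Z^2$. Let $m=m^{\rm UC}(\epsilon,\delta)$ for $f$. Given any distribution on $\mathcal Z^2$, apply UC to each marginal. With probability at least $1-2\delta$, the empirical and population objectives of $f'$ differ by at most $\epsilon$ everywhere. So ERM solves the problem $f'$ with parameters $(2\epsilon,2\delta)$ from $m$ samples.

Under $D\otimes D$, every point is optimal for $f'$, and the covariance of $f'$ is half that of $f$ under $D$. Theorem 3.1 applied to $f'$ therefore gives

$$\frac{W(\infty)^2+V(\infty)\log(1/(2\delta))}{8\epsilon^2}\le C(m+\Lambda).$$

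The left side is at least $\Gamma_\infty/16$. ∎

### C.2 Proof of Corollary 4.2

Given $D$, let $D'$ be the equal mixture of $D$ and its image under $z\mapsto\bar z$. Then $F_{D'}=0$, so $X_{D'}(0)=X$. Every finite linear combination $\varphi$ of the functions $f(x;\cdot)$ satisfies $\operatorname{Var}_{D'}\varphi=\mathbb E_D\varphi^2\ge\operatorname{Var}_D\varphi$. Hence $V(0)=V(\infty)$ and, by (F4), $W(0)=W(\infty)$. Both functions are nondecreasing, so they are constant. ∎

### C.3 Proof of Corollary 4.3

Since $\epsilon^2\Lambda\to0$, Theorem 3.1 reduces the inequalities to the right continuity of $W$ and $V$ at $0$.

Take $\epsilon_k\downarrow0$ and distributions $D_k$ that attain $W(\epsilon_k)$ to within $1/k$. By compactness, we may assume $D_k\to D$ weakly. The means and covariances of $f$ then converge pointwise. The means converge uniformly, because they are $1$-Lipschitz.

Fix $r>0$ and a finite $r$-net $T\subseteq X_D(0)$. For large $k$, every point of $X_{D_k}(\epsilon_k)$ lies within $2r$ of $T$. Also $\mathbb E\max_TG_{D_k}\to\mathbb E\max_TG_D\le W(0)$. Hence

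$$\lim_kW(\epsilon_k)\le W(0)+\sup_{D'}\mathbb E\sup_{\rho(x,y)\le2r}\big(G_{D'}(x)-G_{D'}(y)\big).$$

The last term tends to zero with $r$ by (F1). The same argument gives $\lim_k\sqrt{V(\epsilon_k)}\le\sqrt{V(0)}+4r$. This proves right continuity.

Finally, if $V(0)=0$, then each $G_D$ is almost surely constant on $X_D(0)$, so $W(0)=0$. Thus $T_0>0$ exactly when $V(0)>0$. ∎

## Appendix D. Proofs for optimality at a single distribution

An empirical minimizer on $n$ samples satisfies $\Delta_D(\hat x_S)\le U_n(\hat x_S)-U_n(x^\star)$. Doubling this inequality, subtracting $\Delta_D(\hat x_S)$ and taking expectations gives

$$\mathbb E\,\Delta_D(\hat x_S)\le\mathbb E\sup_X\,(2U_n-\Delta_D).\tag{14}$$

### D.1 Proof of Theorem 5.1

Put $M:=256m$ and $s:=1/(64\sqrt m)$. Since $8/\sqrt n\le s$, (14) and Lemma A.2 give

$$\mathbb E\,\Delta_D(\hat x_S)\le g_D(s)+2C_0Rh/n .$$

Realize $P$ and the output $\hat x$ of $A_m$ as in Lemma A.3. By the lower bound in Lemma A.2,

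$$\min F_D-\mathbb E\min F_P=\mathbb E\sup_X\,(U_M-\Delta_D)\ge g_D(2s)-C_0Rh/M .$$

Since $\mathbb E\,U'(\hat x)=0$, the upper bound in Lemma A.2 with $t=m/M$ gives

$$\min F_D-\mathbb E\,F_P(\hat x)=\mathbb E\Big[\frac mMU_m(\hat x)-\Delta_D(\hat x)\Big]\le g_D(s)+C_0Rh/M .$$

Subtracting and using $g_D(2s)\ge2g_D(s)$, we get $\mathbb E\,\Delta_P(\hat x)\ge g_D(s)-2C_0Rh/M$. The theorem follows because $2C_0(1/M+1/n)\le2/m$. ∎

### D.2 Proof of Theorem 5.2

We use van Handel's comparison theorem [21, Theorem 1.3]. Let $G$ be a centered Gaussian process on a finite set, and let $Y$ be a centered process on the same set with

$$\mathbb P\big[|Y(x)-Y(y)|>t\big]\le2\exp\Big(-\frac{t^2}{2\,\mathbb E(G(x)-G(y))^2}\Big)\qquad\text{for all }x,y\text{ and }t\ge0 .$$

Then $\mathbb E\sup(Y+a)\le\mathbb E\sup(C_2G+a)$ for every deterministic $a$, where $C_2$ is an absolute constant.

Let $\zeta\sim N(0,I)$ and $\bar g(s):=\mathbb E\sup_{x\in X}(s\langle\zeta,x\rangle-\Delta_D(x))$. This is finite by strong convexity. It is convex and nonnegative, with $\bar g(0)=0$. By admissibility and independence, $Y=2U_n$ satisfies the hypothesis above with $G(x)=2\sigma\langle\zeta,x\rangle/\sqrt n$. Using (14) and monotone convergence along finite subsets of $X$, we get

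$$\mathbb E\,\Delta_D(\hat x_S)\le\bar g(2C_2\sigma/\sqrt n).$$

Now put $s:=\sigma/\sqrt m$, draw $\theta\sim N(0,s^2I)$, and let $\hat x$ be the output of $A_m$ on $m$ samples from $D_\theta$. Since $F_{D_\theta}=F_D-\langle\theta,\cdot\rangle$,

$$\mathbb E\min_XF_{D_\theta}=\min_XF_D-\bar g(s).$$

The posterior mean $\bar\theta$ is half the sample mean of the $z_i$, so $\bar\theta\sim N(0,s^2I/2)$. Conditioning on the sample and on the algorithm's randomness gives

$$\mathbb E\,F_{D_\theta}(\hat x)=\mathbb E\big[F_D(\hat x)-\langle\bar\theta,\hat x\rangle\big]\ge\min_XF_D-\bar g(s/\sqrt2).$$

By convexity of $\bar g$,

$$\mathbb E\,\Delta_{D_\theta}(\hat x)\ge\bar g(s)-\bar g(s/\sqrt2)\ge(1-1/\sqrt2)\,\bar g(s)\ge\bar g(s/4).$$

For $n\ge64C_2^2m$ we have $2C_2\sigma/\sqrt n\le s/4$, which completes the proof. ∎
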